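# The Randomized Frontier of Facility Location for Envy Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The envy ratio of a facility location is the largest ratio between the utilities of two agents. We study how well randomized strategyproof mechanisms on an interval can approximate it. Without predictions, the optimal approximation ratio was known only to lie between 1.125 and 1.895. We prove that it lies between 1.701 and 1.735 for every number of agents $n\ge2$. With a prediction of the optimal location, we prove lower bounds on the randomized consistency–robustness trade-off and match every point of the Pareto frontier within 5%. In two cases we obtain exact answers. The optimal robustness of a 1-consistent universally strategyproof mechanism is $6/(\sqrt{15}-2)\approx3.203$. For the related objective of minimum utility, consistency $\gamma$ and robustness $\beta\ge\gamma$ are achievable if and only if $1/\gamma+1/\beta\le3/2$.

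## 1 Introduction

A planner must place a facility on an interval, and every agent wants it close to her own privately known location. One way to judge the fairness of a placement is to divide the utility of the best-off agent by that of the worst-off agent. Ding et al. [5] introduced this objective, the *envy ratio*, to facility location. They showed that no deterministic strategyproof mechanism improves on the approximation ratio 2 obtained by always choosing the centre, and they asked how much randomization helps.

Aziz, Guo, Lam and Zhou [2] gave a lottery with ratio about 1.8944 and a lower bound of 1.12579. They also studied mechanisms that receive a prediction of the optimal location. Such a mechanism is judged by its ratio when the prediction is correct (*consistency*) and when it is arbitrary (*robustness*). They left lower bounds for randomized mechanisms with predictions as an open problem.

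All the mechanisms in [2] ignore the agents' reports, as the optimal deterministic mechanism without predictions does. We show that the reports become valuable once randomization is allowed. By using them, we determine the whole randomized trade-off to within a few percent.

### 1.1 Our Results

All results hold for every $n\ge2$. Unless stated otherwise, the lower bounds assume only strategyproofness in expectation.

1. **Without predictions**, the optimal ratio lies between $1.701$ and $1.735$ (Theorems 1 and 2). The two bounds differ by less than 2%.

2. **With predictions**, for each $\gamma\in[1,\frac43]$ we give a $\gamma$-consistent mechanism with robustness
$$U(\gamma)=\frac{4\gamma+2}{\sqrt{16\gamma^2-1}-2}$$
(Theorem 3), and we prove lower bounds along the whole trade-off (Theorem 4). Consequently, if any strategyproof mechanism has guarantees $(\gamma,\beta)$, then a mixture of our mechanisms has guarantees $(1.05\gamma,1.05\beta)$ (Theorem 5).

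3. **At perfect consistency**, robustness $U(1)\approx3.203$ is exactly optimal among universally strategyproof mechanisms (Theorem 6).

4. **For minimum utility**, the same ideas give the exact frontier $1/\gamma+1/\beta=3/2$ (Theorem 7).

For the envy ratio, the remaining gaps of 2% and 5% are not closed here. The arithmetic behind one lemma is given in the appendix.

### 1.2 Related Work

**Randomized facility location.** Procaccia and Tennenholtz [10] initiated approximate mechanism design for this problem. Our Lemma 2 is the deviation argument from their lower bound for maximum cost. Feldman and Wilf [6] showed that mixing a lottery over median-type rules equally with its mean is strategyproof; see also [3]. Our first mechanism belongs to their family, and what is new is the choice of lottery and its analysis. Walsh [11] proved that $4/3$ is the optimal randomized ratio for minimum utility without predictions.

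**Facility location with predictions.** The model is due to Agrawal et al. [1]. Balkanski, Gkatzelis and Shahkarami [4] found the randomized frontier for maximum cost on the line. For minimum utility, Walsh [12] gave mechanisms whose robustness diverges as consistency tends to 1. The same holds for the Bounding Interval Mechanism of [2], which has envy-ratio guarantees $(\gamma,\frac{\gamma}{\gamma-1})$. The randomized Bias-Aware Mechanism of [2] has guarantees $(\frac74,\frac52)$ in the worst case over predictions. Theorem 1 improves both of these numbers without using a prediction.

**Characterizations.** The optimality proof for the Bounding Interval Mechanism in [2] relies on Moulin's characterization [9], which assumes that all single-peaked preferences are possible. With distance-based utilities there are further, discontinuous, strategyproof rules, as Massó and Moreno de Barreda [8] show. That proof therefore covers only phantom mechanisms. Our mechanisms with predictions randomize over rules from the larger class.

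## 2 Preliminaries

A profile is $\mathbf x\in[0,1]^n$. An agent at $x$ has utility $u(y,x)=1-|y-x|$ for a facility at $y\in[0,1]$. We write
$$l=\min_i x_i,\qquad r=\max_i x_i,\qquad m=\frac{l+r}2,\qquad d=\frac{r-l}2,\qquad M=1-d .$$
The minimum utility at $y$ is $v(y)=M-|y-m|$.

**Definition 1 (Envy Ratio).** $\mathrm{ER}(y,\mathbf x)=\max_i u(y,x_i)/\min_i u(y,x_i)$. It equals 1 when all utilities coincide, and $\infty$ when some but not all of them vanish.

The midpoint $m$ minimizes the envy ratio [5]. As in [5] and in the analyses of [2], the ratio of a randomized mechanism $f$ on $\mathbf x$ is $\mathbb E_{y\sim f(\mathbf x)}[\mathrm{ER}(y,\mathbf x)]/\mathrm{ER}(m,\mathbf x)$. Its *approximation ratio* is the supremum over $\mathbf x$.

**Definition 2 (Strategyproofness).** A mechanism is *strategyproof* if no agent can lower her expected distance to the facility by misreporting. It is *universally strategyproof* if it is a report-independent lottery over deterministic strategyproof mechanisms. With predictions, the condition must hold for every fixed prediction.

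**Definition 3 (Consistency and Robustness).** A mechanism $f(\mathbf x,p)$ with prediction $p$ is *$\gamma$-consistent* if its ratio is at most $\gamma$ whenever $p=m$. It is *$\beta$-robust* if its ratio is always at most $\beta$.

Let $\mathrm{ER}(y;l,r)$ be the envy ratio on the two-agent profile $(l,r)$, whose optimal value is 1. For $l<r$,
$$1+\mathrm{ER}(y;l,r)=\begin{cases}2M/v(y)& y\in[l,r],\\ 2+2d/v(y)& y\notin[l,r].\end{cases}\tag{1}$$
In both cases this is at most $2M/v(y)$, because the two utilities sum to at most $2M$.

**Lemma 1 (Aziz et al. [2]).** For all $\mathbf x$ and $y$, $\ \mathrm{ER}(y,\mathbf x)/\mathrm{ER}(m,\mathbf x)\le \mathrm{ER}(y;l,r)$.

Our mechanisms depend on the profile only through $l$ and $r$, so it suffices to bound their ratio on two-agent profiles.

Lower bounds also reduce to two agents. If $f$ is strategyproof, then so is $(a,b)\mapsto f(a,b,\dots,b)$, as one sees by changing the coinciding reports one at a time [7]. This two-agent mechanism inherits the guarantees of $f$.

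**Lemma 2.** If $f$ is a strategyproof two-agent mechanism and $0\le s\le t\le1$, then
$$\mathbb E_{f(0,t)}|y-s|+\mathbb E_{f(s,1)}|y-t|\ge t-s .$$

*Proof.* At $(s,t)$, the agents' expected distances sum to at least $t-s$. Agent 1 cannot gain by reporting 0, and agent 2 cannot gain by reporting 1. ∎

**Lemma 3.** Let $B\subset[0,1]$ be a finite set containing 0 and 1. Let $R$ be continuous on $\{0\le l\le r\le1\}$, and convex in each variable on every interval whose interior avoids $B$. Then $R$ attains its maximum at a point with $l=r$ or with $l,r\in B$.

*Proof.* Start at a maximizer. By convexity we can move $r$ to $l$ or to a point of $B$ without decreasing $R$. Then do the same with $l$. ∎

## 3 Randomized Mechanisms without Prediction

A lottery that ignores the reports cannot improve much on [2]. At $y=\frac12\pm a$, the average of the envy ratios on $(0,\frac12)$ and $(\frac12,1)$ is at least
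$$\frac{2(1-a)}{1-4a^2}\ge1+\frac{\sqrt3}2>1.866 .$$

We use the reports in two ways. First, we project the random point onto $[l,r]$. Second, half of the time we replace the projected point by its mean.

> **Mechanism 1: Phantom-and-Mean Mechanism (PMM)**
>
> **Input:** a profile $\mathbf x$ and a finitely supported distribution $\nu$ on $(0,1)$.
> 1. Draw a phantom $b\sim\nu$. Let $Y=\operatorname{med}(l,r,b)$ and $\mu=\mathbb E[Y]$.
> 2. Return $Y$ with probability $\frac12$, and $\mu$ with probability $\frac12$.

Its expected envy ratio on $(l,r)$ is
$$R(l,r)=\tfrac12\,\mathbb E[\mathrm{ER}(Y;l,r)]+\tfrac12\,\mathrm{ER}(\mu;l,r).$$
The second term need not be convex in $l$ or $r$, but the first term compensates for this.

**Lemma 4.** $R$ satisfies the hypothesis of Lemma 3 with $B=\operatorname{supp}\nu\cup\{0,1\}$.

*Proof.* All utilities are bounded away from zero, so $R$ is continuous. By symmetry it suffices to fix $l$ and let $r$ vary in an open interval that avoids $B$. Let $q=\Pr[b>r]$, which is constant on this interval.

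If $b<r$, then $Y$ does not depend on $r$. So $\mathrm{ER}(Y;l,r)$ is the maximum of a positive affine function of $r$ and its reciprocal, which is convex.

The phantoms $b>r$ contribute $q/(1-r+l)$ to $\mathbb E[\mathrm{ER}(Y;l,r)]$. This has second derivative $2q/(1-r+l)^3$.

Finally, $u_1=u(\mu,l)$ and $u_2=u(\mu,r)$ are affine in $r$, with slopes $-q$ and $-(1-q)$. Hence
$$\Big(\frac{u_2}{u_1}\Big)''=\frac{2q\,(qu_2-(1-q)u_1)}{u_1^3}\ge-\frac{2q}{u_1^2},\qquad
\Big(\frac{u_1}{u_2}\Big)''=\frac{2(1-q)((1-q)u_1-qu_2)}{u_2^3}\ge-\frac{2q}{u_2^2}.$$
Since $1-r+l\le u_1,u_2\le1$, adding $q/(1-r+l)$ makes both quotients convex. Taking their maximum shows that $\mathrm{ER}(\mu;l,r)+q/(1-r+l)$ is convex. ∎

**Theorem 1.** PMM is anonymous and strategyproof for every $\nu$. If $\nu$ gives the points $0.2,0.3,\dots,0.8$ the probabilities $\frac1{40}(5,3,3,18,3,3,5)$, then its approximation ratio is less than $1.735$.

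*Proof.* Anonymity is immediate.

**(Strategyproofness).** We use the argument of [6]. For a fixed $b$, the point $Y$ is the median of the reports and $n-1$ copies of $b$. A misreport that changes $Y$ to $Y'$ therefore increases the agent's distance by exactly $|Y'-Y|$. Her distance to the mean decreases by at most $|\mu'-\mu|\le\mathbb E|Y'-Y|$. So she cannot gain.

**(Approximation).** By Lemmas 1, 3 and 4, it suffices to consider $l<r$ in $\{0,0.2,0.3,\dots,0.8,1\}$. By symmetry we may assume $l+r\le1$. If $r-l\le0.4$, then every point of $[l,r]$ has envy ratio at most $5/3$. Seven profiles remain. Their values, rounded up, are as follows.

| $(l,r)$ | $\mathbb E[\mathrm{ER}(Y;l,r)]$ | $\mu$ | $\mathrm{ER}(\mu;l,r)$ | $R(l,r)$ |
|---|---|---|---|---|
| (0, 0.5) | 1.7911 | 0.44 | 1.6786 | 1.7349 |
| (0, 0.6) | 1.8392 | 0.4675 | 1.6292 | 1.7342 |
| (0, 0.7) | 1.9305 | 0.4875 | 1.5366 | 1.7336 |
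| (0, 0.8) | 2.06 | 0.5 | 1.4 | 1.73 |
| (0, 1) | 2.025 | 0.5 | 1 | 1.5125 |
| (0.2, 0.7) | 1.475 | 0.4875 | 1.1053 | 1.2902 |
| (0.2, 0.8) | 1.545 | 0.5 | 1 | 1.2725 |

Every entry of the last column is below $1.735$. ∎

We next show that no strategyproof mechanism does much better. On five profiles, we bound the envy ratio from below by a signed sum of distances. The coefficients are chosen so that the incentive constraints cancel every negative term.

For this argument we rescale the interval to $[0,15]$, with utility $15-|y-x|$. Envy ratios are unchanged. Define
$$F_t(y)=C_t+\sum_{k=4}^{11}c_{t,k}\,|y-k|$$
and weights $\lambda_t$ by the following table. Column $k$ lists $c_{t,k}$, and blank entries are zero.

| $t$ | $\lambda_t$ | $C_t$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| 8 | 1100 | 3109 | | 95 | | 45 | −286 | | | |
| 9 | 1100 | 2607 | 142 | 59 | 60 | | 107 | −216 | | |
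| 10 | 2310 | 4713 | 212 | 435 | 59 | 95 | 128 | 216 | −363 | |
| 11 | 1000 | 2250 | | 212 | 142 | | 51 | | 363 | −398 |
| 15 | 150 | −1093 | 199 | | | | | | | 199 |

**Lemma 5.** For each of these $t$ and all $y\in[0,15]$, $\ \lambda_t\,(1+\mathrm{ER}(y;0,t))\ge F_t(y)$.

The proof checks each linear piece of $F_t$ and is given in Appendix A.

**Theorem 2.** Every strategyproof mechanism has approximation ratio at least $9629/5660>1.701$.

*Proof.* Let $f$ be a strategyproof two-agent mechanism with ratio $\rho$. Mix it equally with its mirror image $(a,b)\mapsto15-f(15-b,15-a)$. The mixture is strategyproof and has ratio at most $\rho$. We may therefore assume that $f(15-t,15)$ is the reflection of $f(0,t)$.

Put $g_t(z)=\mathbb E_{f(0,t)}|y-z|$. Symmetry gives $g_{15}(4)=g_{15}(11)$. For $i,j\ge8$, strategyproofness for agent 2 and Lemma 2 give, respectively,
$$g_j(i)\ge g_i(i),\tag{2}$$
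$$g_i(15-j)+g_j(15-i)\ge i+j-15.\tag{3}$$

Take the expectation of Lemma 5 under $f(0,t)$ and sum over $t$. Since $\sum_t\lambda_t=5660$ and $\sum_tC_t=11586$,
$$5660\,(1+\rho)\ge11586+\sum_{t,k}c_{t,k}\,g_t(k).$$

Replace the term $199g_{15}(4)$ by $199g_{15}(11)$. Each column $k\in\{8,9,10,11\}$ now sums to zero, and its only negative entry is $c_{k,k}$. By (2), these columns contribute a nonnegative amount. The remaining terms are
$$\begin{aligned}
&45g_8(7)+60g_9(6)+435g_{10}(5)+95\big(g_8(5)+g_{10}(7)\big)+59\big(g_9(5)+g_{10}(6)\big)\\
&\quad+142\big(g_9(4)+g_{11}(6)\big)+212\big(g_{10}(4)+g_{11}(5)\big).
\end{aligned}$$
By (3), their sum is at least
$$45\cdot\tfrac12+60\cdot\tfrac32+435\cdot\tfrac52+95\cdot3+59\cdot4+142\cdot5+212\cdot6=3703 .$$
Hence $5660(1+\rho)\ge15289$. ∎

## 4 Randomized Mechanisms with Prediction

### 4.1 The Refutation Mechanism

If a prediction $p\le\frac12$ is correct, then all agents lie in $[0,2p]$. A report beyond $2p$ thus refutes the prediction. To keep such reports honest, we respond with a random jump to a point so far right that no agent in $[0,2p]$ prefers it.

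Fix $\gamma\in[1,\frac43]$ and write $U=U(\gamma)$. The function $U(\gamma)$ is decreasing, so $U\ge U(\frac43)>\frac94$. We describe the mechanism for $p\le\frac12$. For $p>\frac12$ it acts on the reflected instance.

> **Mechanism 2: $\gamma$-Refutation Mechanism ($\gamma$-RM)**
>
> **Input:** a profile $\mathbf x$ and a prediction $p\le\frac12$.
> 1. Let $w=\min\{\frac12,\frac{\gamma-1+2p}{\gamma+1}\}$. If $w\ge1/U$, return $w$.
> 2. Let $\eta=\min\{1-4p+w,\ 1-2w,\ \frac{1-w}2,\ \frac49\}$ and $h=1-\eta$. If $r\le\frac{w+h}2$, return $w$.
> 3. Let $a=\max\{w,\eta\}$ and $b=\min\{w,\eta\}$. With probability $q=\frac{b(a+b)}{a+b^2}$, return whichever of $w,h$ is farther from $\frac12$ (choosing $h$ in a tie). Otherwise return the other point.

We first analyze the lottery of Step 3. Let $V(a,b)=\dfrac{1-b^2}{a+b^2}$.

**Lemma 6.** Let $0\le b\le a\le\frac49$ with $a>0$ and $2a+b\le1$. Consider the lottery that returns $1-b$ with probability $q=\frac{b(a+b)}{a+b^2}$ and $a$ otherwise. Its expected envy ratio on every two-agent profile is at most $\max\{V(a,b),\frac94\}$. If $b>0$, it equals $V(a,b)$ on both $(0,1)$ and $(a,1)$.

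*Proof.* If $b=0$, the output is $a$ and its envy ratio is at most $1/a=V(a,0)$. Assume $b>0$, and note that $1-q=\frac{a(1-b)}{a+b^2}$.

For fixed $y\in(0,1)$, the envy ratio is convex in each agent's location on either side of $y$. So Lemma 3 applies with $B=\{0,a,1-b,1\}$, and six profiles remain.

- On $(0,1)$ the value is $(1-q)\frac{1-a}a+q\frac{1-b}b=V$.
- On $(a,1)$ it is $(1-q)\frac1a+q\frac{1-b}{a+b}=V$.
- On $(0,1-b)$ it is
$$(1-q)\frac{1-a}{a+b}+\frac qb=V-\frac{b\,[(1-2a-b)+a(1-a-b)-b^2]}{(a+b)(a+b^2)} .$$
This is at most $V$ because $1-a-b\ge a\ge b$.
- On $(a,1-b)$ it is $\frac1{a+b}$. This is at most $V$ because $b(1+a+b)\le1$.
- On $(1-b,1)$ the two possible envy ratios are $\frac{a+b}a$ and $\frac1{1-b}$. Both are at most 2.
- On $(0,a)$ it is
$$\frac{1-q}{1-a}+q\,\frac{a+b}b=\frac1{1-a}\Big(1+\frac{a(a+b)(1-a-b)}{a+b^2}\Big)\le\frac95\cdot\frac54=\frac94 .\qquad∎$$

**Theorem 3.** For $\gamma\in[1,\frac43]$, $\gamma$-RM is anonymous, universally strategyproof, $\gamma$-consistent and $U(\gamma)$-robust.

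*Proof.* Put $\kappa=2\gamma+1$. Since $\sqrt{16\gamma^2-1}<4\gamma$, we have $U>\kappa/(\kappa-2)$. If Step 2 is reached, then $w<1/U<\frac49$ and
$$1-4p+w=\kappa-2-\kappa w>0 .$$
Hence $\eta>0$, $w<h$, and $a,b$ satisfy the hypotheses of Lemma 6.

**(Strategyproofness).** For a fixed prediction, the mechanism is a fixed lottery over at most two rules. One always returns $w$. The other returns $h$ if some agent strictly prefers $h$ to $w$, and returns $w$ otherwise. Both are anonymous and strategyproof.

**(Consistency).** Suppose $p=m$. Then $d\le p$ and $r\le2p$. If Step 2 is reached, then $h\ge4p-w$, so $r\le\frac{w+h}2$. The output is therefore $w$ in either case. Since $w\ge p$, (1) gives
$$1+\mathrm{ER}(w;l,r)\le\frac{2(1-d)}{1-d-(w-p)}\le\frac{2(1-p)}{1-w}\le1+\gamma .$$

**(Robustness).** If Step 1 returns, every utility is at least $w\ge1/U$. If Step 2 returns, every agent is within distance $\frac12$ of $w$, so the envy ratio is at most 2.

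Step 3 uses the lottery of Lemma 6 or its reflection, so it remains to show that $V(a,b)\le U$. We distinguish cases by the term that attains the minimum defining $\eta$.

If it is the fourth term, then $V\le1/a=\frac94$.

If it is the second or third, then $2a+b=1$. So $V=\frac{2(1-b^2)}{1-b+2b^2}\le\frac94$, because $26b^2-9b+1>0$.

If it is the first, then $\kappa a+b\ge\kappa w+\eta=\kappa-2$. Therefore
$$V(a,b)\le\frac{\kappa(1-b^2)}{\kappa-2-b+\kappa b^2}.$$
The right side is at most $U$ if and only if
$$\kappa(U+1)\,b^2-Ub+(\kappa-2)U-\kappa\ge0.\tag{4}$$
The definition of $U$ gives $(2+2\kappa/U)^2=4\kappa^2-8\kappa+3$. This says that the quadratic in (4) has discriminant zero, so (4) holds. ∎

### 4.2 Lower Bounds and Optimality

The trade-off is forced by the following inequality.

**Lemma 7.** Let $z\in[\frac12,\frac23]$. For every strategyproof two-agent mechanism, the expected minimum utilities on $(0,z)$ and $(2z-1,1)$ sum to at most 1.

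*Proof.* The two profiles have midpoints $z/2$ and $z$. Let $e_1$ and $e_2$ be the expected distances of the facility from these midpoints. Put $s=2z-1$, so that $s\le z/2$. Lemma 2 and the triangle inequality give
$$\big(e_1+\tfrac z2-s\big)+e_2\ge z-s,$$
so $e_1+e_2\ge z/2$. The sum of the expected minimum utilities is $(1-\frac z2-e_1)+(z-e_2)\le1$. ∎

The envy ratio is not convex in the facility location, so we cannot pass to it by Jensen's inequality. The next lemma gives a range in which Jensen's conclusion still holds.

**Lemma 8.** Let $l<r$, and let $c\ge1$ satisfy $\frac c{1+c}\le\sqrt{d/M}$. If a lottery has $\mathbb E[\mathrm{ER}(y;l,r)]\le c$, then $\mathbb E[v(y)]\ge\frac{2M}{1+c}$.

*Proof.* Put $k=1+c$. We claim that for every $y$,
$$1+\mathrm{ER}(y;l,r)+\frac{k^2v(y)}{2M}\ge2k .$$
For $y\in[l,r]$, this follows from (1) and the AM–GM inequality. For other $y$, the same two facts bound the left side below by $2+2k\sqrt{d/M}\ge2+2c=2k$. Taking expectations proves the lemma. ∎

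**Theorem 4.** Let $\gamma\in[1,2]$. Every strategyproof, $\gamma$-consistent and $\beta$-robust mechanism satisfies
$$\beta\ge\frac{7\gamma+41}{25\gamma-9}.$$
If $\gamma\ge\frac65$, it also satisfies
$$\beta\ge\frac{\gamma+5}{3\gamma-1},\qquad\text{that is,}\qquad\frac1{1+\gamma}+\frac1{1+\beta}\le\frac34 .$$

*Proof.* Fix the prediction $z/2$. The expected envy ratio is then at most $\gamma$ on $(0,z)$ and at most $\beta$ on $(2z-1,1)$. Whenever Lemma 8 applies to both profiles, Lemma 7 yields
$$\frac{2-z}{1+\gamma}+\frac{2z}{1+\beta}\le1.\tag{5}$$

The first claimed bound is at most 3, so assume $\beta\le3$ and take $z=\frac{16}{25}$. The two profiles have $d/M=\frac8{17}>(\frac23)^2$ and $d/M=(\frac34)^2$. Lemma 8 applies with $c=\gamma$ and $c=\beta$ respectively, and (5) rearranges to the claim.

For $\gamma\ge\frac65$, the second claimed bound is at most $\frac{31}{13}<1+\sqrt2$. So assume $\beta\le1+\sqrt2$ and take $z=\frac23$. Both profiles have $d/M=\frac12$, and Lemma 8 applies for all $c\le1+\sqrt2$. Again (5) gives the claim. ∎

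In particular, 1-consistency forces robustness at least 3. The proof is unchanged if the mechanism receives a prediction of the entire profile.

**Theorem 5 (Near-Optimality).** If some strategyproof mechanism is $\gamma$-consistent and $\beta$-robust, then a mixture of PMM and Refutation Mechanisms is $1.05\gamma$-consistent and $1.05\beta$-robust.

*Proof.* Mixing mechanisms averages their guarantees. Theorems 1 and 3 provide the pairs
$$(1,\,3.21),\qquad(\tfrac65,\,2.53),\qquad(\tfrac43,\,2.265),\qquad(1.735,\,1.735).$$
Mixtures therefore achieve every $(\gamma',\beta')$ with $\gamma'\ge1$, $\beta'\ge1.735$ and
$$\beta'+3.4\gamma'\ge6.61,\qquad\beta'+2\gamma'\ge4.94,\qquad\beta'+\tfrac43\gamma'\ge4.049.\tag{6}$$
Indeed, this region has four vertices. Two lie on the segment joining the first two pairs. The other two, $(1.3365,2.267)$ and $(1.7355,1.735)$, are dominated by the last two pairs.

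Fixing any prediction in Theorem 2 gives $\beta>1.701$, so $1.05\beta>1.735$. If $\gamma>2$, PMM alone suffices. Otherwise, Theorem 4 gives $\beta\ge0.28+\frac{1.7408}{\gamma-0.36}$, and AM–GM yields
$$\beta+3.4\gamma\ge6.36,\qquad\beta+2\gamma\ge4.73 .$$
If $\gamma<\frac65$, the latter implies $\beta+\frac43\gamma\ge3.93$. If $\gamma\ge\frac65$, then $\beta\ge\frac13+\frac{16/9}{\gamma-1/3}$, and AM–GM yields
$$\beta+\tfrac43\gamma\ge\tfrac79+\tfrac{16}{3\sqrt3}>3.8569 .$$
Multiplying these bounds by $1.05$ gives (6). ∎

At perfect consistency, the Refutation Mechanism is exactly optimal in its class.

**Theorem 6 (Optimality).** The least robustness of a 1-consistent universally strategyproof mechanism is $U(1)=6/(\sqrt{15}-2)$.

*Proof.* Theorem 3 gives the upper bound. For the lower bound, let $\eta=4-\sqrt{15}$ and fix the prediction $p=(1-\eta)/3\approx0.291$. The number $\eta$ is the double root of the quadratic in (4) for $\kappa=3$, so $V(p,\eta)=U(1)$.

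By 1-consistency, almost every deterministic rule $f$ in the lottery has $f(0,2p)=p$. Let $y=f(0,1)$. Agent 2 at 1 cannot gain by reporting $2p$, so $y\ge p$. Agent 2 at $2p$ cannot gain by reporting 1, so $|y-2p|\ge p$. Hence $y=p$ or $y\ge3p$.

Agent 1 at 0 cannot gain by reporting $p$, so $f(p,1)\ge y$. Agent 1 at $p$ cannot gain by reporting 0, so $f(p,1)\le y$. Thus $f(p,1)=y$.

Let $s=\Pr[y\ge3p]$. On both $(0,1)$ and $(p,1)$, the envy ratio increases on $[3p,1]$. The expected envy ratios on these profiles are therefore at least
$$(1-s)\frac{1-p}p+s\,\frac{1-\eta}\eta\qquad\text{and}\qquad\frac{1-s}p+s\,\frac{1-\eta}{p+\eta}.$$
The first increases in $s$ and the second decreases. By Lemma 6 with $(a,b)=(p,\eta)$, both equal $V(p,\eta)$ at $s=q$. So one of them is at least $U(1)$. ∎

## 5 The Exact Frontier for Minimum Utility

Lemma 7 is a statement about minimum utility, and for that objective it is tight. In this section the ratio of a lottery is $M/\mathbb E[v(y)]$, as in [11, 12]. The optimal location is again $m$.

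The main step is a mechanism that is 1-consistent and 2-robust. As before, predictions above $\frac12$ are handled by reflection.

> **Mechanism 3: Egalitarian Refutation Mechanism**
>
> **Input:** a profile $\mathbf x$ and a prediction $p\le\frac12$.
> 1. Let $q=1$ if $p\le\frac15$, let $q=\frac14$ if $\frac15<p<\frac13$, and let $q=0$ otherwise.
> 2. With probability $1-q$, return $\operatorname{med}(l,r,p)$.
> 3. Otherwise let $h=\max\{3p,\frac12\}$. Return $\min\{r,p\}$ if $r\le\frac{p+h}2$, and $\max\{l,h\}$ if not.

**Lemma 9.** Mechanism 3 is universally strategyproof. For minimum utility, it is 1-consistent and 2-robust.

*Proof.* **(Strategyproofness).** Step 2 is a phantom mechanism. Step 3 returns $\pi(Y)$, where $Y=\operatorname{med}(l,r,h)$ and $\pi$ maps a point to the nearest point of $[0,p]\cup[h,1]$, with ties to the left.

An agent at $Y$ gets her best point of this set. An agent at $x<Y$ can only move $Y$ to some $Y'\ge Y$, and then $\pi(Y')\ge\pi(Y)$. The point $Y$ is at least as close to $\pi(Y)$ as to $\pi(Y')$, and hence so is $x$. The case $x>Y$ is symmetric.

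**(Consistency).** If $p=m$, then $l\le p\le r\le2p\le\frac{p+h}2$. Both steps return $p$.

**(Robustness).** We must show that $\mathbb E|y-m|\le M/2$. This holds whenever the expected distance to the farthest agent is at most $\frac12$.

*Case 1: $p\ge\frac13$.* The output lies in $[l,r]$ and within $\frac23$ of every agent. So $e=|y-m|$ satisfies $e\le d$ and $d+e\le\frac23$. Hence $2e+d\le\frac32(d+e)\le1$, which is the required bound.

*Case 2: $p<\frac13$ and $r\le\frac{p+h}2$.* Both outputs are within $\max\{p,\frac{h-p}2\}<\frac12$ of every agent.

*Case 3: $p\le\frac15$ and $r>\frac{p+h}2$.* The output is $\max\{l,h\}$. If $h=\frac12$, it is within $\frac12$ of every agent. If $h=3p$, agents at or to the right of the facility have utility at least $\frac12$. Since $r>2p$, agents to its left have utility at least
$$1-3p+l\ge\frac{1-p+l}2\ge\frac M2 .$$

*Case 4: $\frac15<p<\frac13$ and $r>2p$.* The output is $\max\{l,p\}$ with probability $\frac34$ and $\max\{l,3p\}$ with probability $\frac14$. For this lottery, $\mathbb E|y-m|-M/2$ is convex in $r\in[\max\{l,2p\},1]$, so we check the two endpoints.

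At the left endpoint, the expected distance to the farthest agent is at most $\frac34p+\frac14\cdot3p<\frac12$.

At $r=1$, the expression is convex in $l$ on $[0,p]$ and on $[p,3p]$. For $l\ge3p$, all agents are within $\frac12$ of the output. For $l=0$ and $l=p$, the values of $\mathbb E|y-m|$ are
$$\tfrac34\big(\tfrac12-p\big)+\tfrac14\big(3p-\tfrac12\big)=\tfrac14\qquad\text{and}\qquad\tfrac34\cdot\tfrac{1-p}2+\tfrac14\cdot\tfrac{5p-1}2=\tfrac{1+p}4 .$$
Each equals $M/2$. ∎

**Theorem 7.** Let $1\le\gamma\le\beta$. A strategyproof mechanism that is $\gamma$-consistent and $\beta$-robust for minimum utility exists if and only if
$$\frac1\gamma+\frac1\beta\le\frac32 .$$

*Proof.* For necessity, fix the prediction $\frac13$. Both $(0,\frac23)$ and $(\frac13,1)$ have $M=\frac23$, so Lemma 7 gives $\frac2{3\gamma}+\frac2{3\beta}\le1$.

For sufficiency, we first recover the ratio $\frac43$ of [11], using PMM with $\nu$ uniform on $\{\frac13,\frac23\}$. Between consecutive points of $B=\{0,\frac13,\frac23,1\}$, both $Y$ and $\mu$ are affine in each of $l$ and $r$. So Lemma 3 applies to $\mathbb E|y-m|-M/4$.

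When $l=r$, the output is optimal. Up to symmetry, the other profiles to check are $(0,\frac13)$, $(0,\frac23)$, $(0,1)$ and $(\frac13,\frac23)$. On these, $\mathbb E|y-m|/M$ equals $\frac15$, $\frac14$, $\frac16$ and $\frac1{10}$. The ratio is therefore $\frac43$.

Mixing mechanisms averages the pairs $(1/\gamma,1/\beta)$. By Lemma 9, we obtain the whole segment from $(1,\frac12)$ to $(\frac34,\frac34)$. Every pair allowed by the statement is coordinatewise at most some point of this segment. ∎

## 6 Conclusion and Discussion

We have determined the optimal randomized approximation of the envy ratio within 2%, and its consistency–robustness frontier within 5%. The answer is exact for universally strategyproof mechanisms at perfect consistency, and along the whole frontier for minimum utility.

Two questions remain for the envy ratio. The first is the exact prediction-free ratio in $(1.701,1.735)$, and whether it depends on $n$. The second is whether strategyproofness in expectation allows a 1-consistent mechanism with robustness below $6/(\sqrt{15}-2)$. By Theorem 4, it cannot go below 3.

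## References

[1] P. Agrawal, E. Balkanski, V. Gkatzelis, T. Ou and X. Tan. Learning-augmented mechanism design: Leveraging predictions for facility location. *EC*, 2022.

[2] H. Aziz, Y. Guo, A. Lam and H. Zhou. Learning-augmented facility location mechanisms for envy ratio. arXiv:2512.11193, 2025.

[3] H. Aziz, A. Lam, M. Suzuki and T. Walsh. Random Rank: The one and only strategyproof and proportionally fair randomized facility location mechanism. arXiv:2205.14798, 2022.

[4] E. Balkanski, V. Gkatzelis and G. Shahkarami. Randomized strategic facility location with predictions. arXiv:2409.07142, 2024.

[5] Y. Ding, W. Liu, X. Chen, Q. Fang and Q. Nong. Facility location game with envy ratio. *Computers & Industrial Engineering*, 2020. Also arXiv:2607.02330.

[6] M. Feldman and Y. Wilf. Randomized strategyproof mechanisms for facility location and the mini-sum-of-squares objective. arXiv:1108.1762, 2011.

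[7] P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. *EC*, 2010.

[8] J. Massó and I. Moreno de Barreda. On strategy-proofness and symmetric single-peakedness. *Games and Economic Behavior* 72(2):467–484, 2011.

[9] H. Moulin. On strategy-proofness and single peakedness. *Public Choice* 35:437–455, 1980.

[10] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation* 1(4), 2013.

[11] T. Walsh. Approximate mechanism design for facility location with multiple objectives. *ECAI*, 2024.

[12] T. Walsh. Mechanism design for facility location using predictions. arXiv:2508.03818, 2025.

## A Omitted Proofs for Section 3

### A.1 Proof of Lemma 5

Write $H_t(y)=\lambda_t(1+\mathrm{ER}(y;0,t))$ and $W_t=\lambda_t(30-t)$.

**The range $0\le y\le t$.** By (1), here $H_t=W_t/v$ with $v=\min\{15-y,\ 15-t+y\}$. This function is convex. At $t/2$ it has value $2\lambda_t$ and one-sided slopes $\pm4\lambda_t/(30-t)$. A line therefore lies below $H_t$ if its value at $t/2$ is at most $2\lambda_t$ and its slope lies between these two slopes. This settles one piece of each $F_t$.

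| $t$ | piece | $F_t(t/2)$ | $2\lambda_t$ | slope | $\lfloor4\lambda_t/(30-t)\rfloor$ |
|---|---|---|---|---|---|
| 8 | [0, 5] | 2195 | 2200 | 146 | 200 |
| 9 | [4, 5] | 2200 | 2200 | 132 | 209 |
| 10 | [4, 5] | 4607 | 4620 | −358 | 462 |
| 11 | [5, 6] | 1999 | 2000 | 54 | 210 |
| 15 | [4, 11] | 300 | 300 | 0 | 40 |

Every other piece in $[0,t]$ lies on one side of $t/2$. On it, $F_t=A-Sv$ for constants $A,S>0$. Since $W_t/v+Sv\ge2\sqrt{SW_t}$, it suffices that $4SW_t-A^2\ge0$.

| $t$ | $W_t$ | piece | $A$ | $S$ | $4SW_t-A^2$ |
|---|---|---|---|---|---|
| 8 | 24200 | [5, 7] | 5701 | 336 | 23399 |
| | | [7, 8] | 6421 | 426 | 7559 |
| 9 | 23100 | [0, 4] | 3654 | 152 | 693084 |
| | | [5, 6] | 4766 | 250 | 385244 |
| | | [6, 8] | 5846 | 370 | 12284 |
| | | [8, 9] | 7344 | 584 | 27264 |
| 10 | 46200 | [0, 4] | 12003 | 782 | 441591 |
| | | [5, 6] | 9727 | 512 | 3071 |
| | | [6, 7] | 10789 | 630 | 21479 |
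| | | [7, 8] | 12309 | 820 | 24519 |
| | | [8, 9] | 14101 | 1076 | 6599 |
| | | [9, 10] | 16693 | 1508 | 22151 |
| 11 | 19000 | [0, 5] | 5302 | 370 | 8796 |
| | | [6, 8] | 5068 | 338 | 3376 |
| | | [8, 10] | 5782 | 440 | 8476 |
| | | [10, 11] | 9412 | 1166 | 30256 |
| 15 | 2250 | [0, 4] and [11, 15] | 1892 | 398 | 2336 |

**The range $t<y\le15$.** By (1), here $H_t(y)=\lambda_t\big(2+\frac t{15-y}\big)$, whose slope is at least $\lambda_t\,t/(15-t)^2$. For $t=8,9,10,11$, this slope is at least $179,\ 275,\ 924,\ 687$ respectively. The slopes of $F_t$ on this range are $-146,\ 152,\ 782,\ 370$. We have already shown that $F_t(t)\le H_t(t)$, so the inequality persists on the whole range. ∎
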